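# The Capacity of Go-With-The-Winner: Tight Limits on Server Selection with Bit Rate Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Go-With-The-Winner server selection, a user streams from $\sigma$ random servers during a trial period and then keeps one of them for good. Liu, Sitaraman and Towsley analyzed one rule for making this decision from observed bit rates. We determine how much load the best rule can carry on $n$ servers of capacity $\kappa$. A rule may depend arbitrarily on observed server loads, user identities, shared randomness and server labels of $\varepsilon\log n$ bits, where $\varepsilon>0$ is a small constant depending on the parameters. For constant $\kappa$, their rule is optimal: above its load threshold, every rule running for at most $n^\varepsilon$ steps fails a constant fraction of the users. For $\kappa\sim\gamma\ln n$ and every load between $1/2$ and $1$, we find the exact threshold for $\gamma$. Above it, a new two-choice rule serves all users in a constant number of steps. Below it, no rule with any fixed $\sigma\ge2$ does so in $\varepsilon\ln n$ steps. For $n\ln n$ users, their capacity bound $(1+\sqrt3)\ln n$ improves to about $1.143\ln n$, and no further within this class of rules.

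## I. Introduction

A media player can often fetch the same video from several servers, while knowing nothing about them except the bit rates they deliver. A natural strategy is to try a few servers at once and then settle on one. Liu, Sitaraman and Towsley [1] formalized this as the *Go-With-The-Winner* paradigm. In their algorithm MaxBitRate, a user settles as soon as one of its $\sigma$ random candidates delivers the full bit rate.

For $n$ users, $n$ servers and a large enough constant capacity, they show that MaxBitRate serves everyone within $O(\log\log n)$ steps [1, Theorem 6]. For $n\ln n$ users, they show that a single choice suffices at capacity $(1+\sqrt3)\ln n$ [1, Theorem 5], and they argue that more choices bring no benefit there.

Trials have a cost, since they multiply the initial demand by $\sigma$. If the real demand exceeds a $1/\sigma$ fraction of the capacity and the servers are large, almost every server starts out overloaded and almost nobody sees a winner. We ask how much better a cleverer decision rule can do.

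### A. Trial rules

We keep the structure of the paradigm and leave the selection criterion free. A *trial rule* has three characteristics.

1. *Trial, then decision.* A user streams from all its candidates until it irrevocably keeps one.
2. *Passive servers.* A user sees only the load history of each candidate and a short fixed label, such as a few bits of its address.
3. *Any criterion.* A user may decide at any step and on any candidate, even an overloaded one.

All such rules share a weakness. When a user decides on a server, that server's load does not change, so its other users cannot see the decision. Once decisions on overloaded servers are common, too many of them land on the same server. Our lower bounds quantify this effect.

### B. Our contributions

Let the *load* $\rho$ be the number of users divided by the total capacity. The lower bounds below hold for fixed $\sigma\ge2$ and at most $n^\varepsilon$ labels, where $\varepsilon>0$ depends on the constant parameters.

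*(1)* In Section II, we treat constant capacity $\kappa$. MaxBitRate is known to work up to the threshold load for the $(\kappa+1)$-core of a random hypergraph, provided $\kappa+\sigma\ge4$ [2]. We prove that above this load, every trial rule leaves $\Omega(n)$ users unserved even after $n^\varepsilon$ steps. As $\kappa$ grows, the threshold tends to $1/\sigma$, although valid assignments exist at loads tending to $1$.

*(2)* In Section III, we treat $\kappa\sim\gamma\ln n$ and $1/2<\rho<1$. We give an explicit function $\Phi$ and a two-choice rule, Sweep, that succeeds with constantly many steps and labels when $\gamma>1/\Phi(\rho)$. When $\gamma<1/\Phi(\rho)$, every trial rule with at most $\varepsilon\ln n$ steps fails.

*(3)* In the same setting, we show that two is exactly the best number of choices. One choice needs strictly larger servers, and so does any fixed $\sigma\ge3$. At $90\%$ load, two choices need capacity about $1.40\ln n$, whereas one choice needs about $187\ln n$ (Section IV).

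## II. Servers of Constant Capacity

### A. Problem formulation

There are $m$ users and a set $S$ of $n$ servers, each of integer capacity $\kappa=O(\log n)$. We let $n\to\infty$ with $m/(\kappa n)\to\rho$ and with $\sigma$ fixed. Each server has one of $K$ labels, fixed in advance. Each user independently draws a uniformly random ordered list of $\sigma$ distinct candidates.

Time runs in steps $t=1,\dots,T$. An undecided user is connected to all its candidates, and a decided user only to the one it chose. The *occupancy* $d_s(t)$ is the number of connections at server $s$ during step $t$, and $d_s(T+1)$ is the final occupancy. Occupancies never increase. Each connection receives bit rate $\min\{1,\kappa/d_s(t)\}$, and $s$ is *overloaded* if its occupancy exceeds $\kappa$. The *history* of $s$ at step $t$ consists of its label and $d_s(1),\dots,d_s(t)$.

At the end of each step, a trial rule tells every undecided user either to wait or to keep one position in its list. The instruction is an arbitrary function of the candidates' histories, the user's identity and content, the system parameters, and private and shared random bits. Our lower bounds thus grant users exact occupancies. Our algorithm uses only bit rates and labels.

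A user is *served* if it has decided on a server whose final occupancy is at most $\kappa$. The rule *succeeds* if all users are served.

*Note:* The objective in [1] is that every user receives the full bit rate from some server. If this holds in step $T$, then deciding as MaxBitRate does in that step gives success. So our lower bounds apply to that objective too.

### B. Decisions are invisible

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$.

In all lower bound proofs we fix the contents and the random bits, so that the rule is deterministic. We also let each of the $\sigma m$ list positions, called *slots*, choose its server independently. Occupancies then count slots, and a deciding user keeps one slot. The original model is this model conditioned on no user repeating a server. That event has probability $e^{-O(m/n)}=n^{-O(1)}$, so statements that hold w.o.p. transfer to the original model.

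*Definitions.* For $0\le i\le m$, *moment* $(t,i)$ is the state after all decisions of earlier steps, and the step-$t$ decisions of users $1,\dots,i$, have been carried out. At a moment, a slot is *kept* if its user has decided on it, *open* if its user is undecided, and *dropped* otherwise. Let $R_s$ and $V_s$ count the kept and open slots at $s$. If ever $R_s>\kappa$, none of these $R_s$ users will be served.

Given an integer $D$, call a history *relevant* if all its occupancies lie in $(\kappa,D]$. Since histories are nonincreasing, the number of relevant ones is at most
$$\Lambda=K\binom{D+T+1}{T}.$$
Consider a relevant history $h$ of length $t$ that ends in occupancy $d$. Its *class* $C_h$ is the set of servers with history $h$. Suppose the class is nonempty, and fix a moment $(t,i)$. Let $p$ be the empirical distribution of the states, at that moment, of the $d|C_h|$ slots connected to $C_h$ during step $t$. Let $(R,V)$ count the kept and open states among $d$ *independent* samples from $p$.

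**Lemma 1.** *Suppose $\Lambda\le n$. Fix a function $f(R,V)$ with values in $[-1,1]$, which may also depend on $d$ and $p$. W.o.p., the following hold for every relevant $h$ with a nonempty class and every $i$.*

*(a) $\left|\sum_{s\in C_h}f(R_s,V_s)-|C_h|\,\mathbb E f(R,V)\right|\le n^{2/3}$.*

*(b) If $|C_h|\,\mathbb P(R>\kappa)\ge\ln^2n$, then $R_s>\kappa$ for some $s\in C_h$.*

*Proof.* Fix $h$ and $i$, and let $Q$ be the set of slots connected to $C_h$ during step $t$. Change the initial server choices by redistributing $Q$ among $C_h$ arbitrarily, with $d$ slots per server.

We claim that no occupancy and no decision changes through step $t$. Suppose this holds before step $t'\le t$. All slots of $Q$ are still connected in step $t'$, and every server holds as many of them as before. Hence all occupancies in step $t'$ are unchanged. A moved slot also sees the same history as before, because its old and new servers both lie in $C_h$. So the decisions in step $t'$ are unchanged, which proves the claim.

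In particular, $C_h$, $Q$ and the states of all slots are unchanged. Redistribution therefore partitions the equally likely initial configurations into equivalence classes. Within each, the slots of $Q$ have fixed states and are dealt to $C_h$ uniformly at random.

The resulting counts have the same law as those of $d|C_h|$ independent samples from $p$, conditioned on having empirical distribution $p$. This is the most likely of at most $(\sigma m+1)^2$ empirical distributions [3, Section 11.1]. So the conditioning multiplies probabilities by at most $(\sigma m+1)^2$.

For independent samples, (a) fails with probability at most $2e^{-n^{1/3}/2}$ by Hoeffding's inequality, and (b) fails with probability at most $e^{-\ln^2 n}$. A union bound over $h$ and $i$ finishes the proof. ∎

### C. Analysis of trial rules

Define
$$\rho_{\rm core}(\kappa,\sigma)=\inf_{x>0}\frac{x}{\sigma\kappa\,\mathbb P(\mathrm{Poisson}(x)\ge\kappa)^{\sigma-1}}.$$
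Viewing users as hyperedges, MaxBitRate is parallel peeling: each step removes all hyperedges at vertices of degree at most $\kappa$. Suppose that $\sigma\ge2$, $\kappa+\sigma\ge4$ and $\rho<\rho_{\rm core}$ are fixed. Then, with probability $1-o(1)$, this process removes every hyperedge in $\log\log n/\log(\kappa(\sigma-1))+O(1)$ steps [2, Theorem 1].

Call a set of users *peelable* if, for each nonempty subset, some server holds between $1$ and $\kappa$ of the subset's slots. Above the threshold, the users are far from peelable.

**Lemma 2.** *Fix $\kappa\ge1$, $\sigma\ge2$ and $\rho>\rho_{\rm core}$. There is $\beta\in(0,1)$ such that w.o.p. no set of at least $m-\beta n$ users is peelable.*

Appendix A proves this by adding exponential error bounds to an argument of Janson and Luczak [4]. The lemma forces a successful rule to make many decisions on overloaded servers. Lemma 1 then shows that these decisions collide.

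**Theorem 3.** *Fix $\kappa\ge1$, $\sigma\ge2$ and $\rho>\rho_{\rm core}(\kappa,\sigma)$. There is $\varepsilon>0$ such that every trial rule with $K,T\le n^\varepsilon$ leaves at least $\varepsilon n$ users unserved, w.o.p.*

The proof is in Appendix B. Markov's inequality gives $\rho_{\rm core}\ge1/\sigma$, and taking $x=\kappa+\kappa^{2/3}$ shows that $\rho_{\rm core}\to1/\sigma$ as $\kappa\to\infty$. So a large constant capacity does not absorb the trial traffic. We next find the capacity that does.

## III. Servers of Logarithmic Capacity

### A. Problem formulation

We keep the model and let $\kappa\to\infty$. All counts in this subsection are in units of $\kappa$.

Consider an overloaded server that is expected to hold $c$ kept slots and $v$ open slots. For $0<c<1$ and $c+v\ge1$, define
$$I(c,v)=\ln\frac1c+\delta\ln\frac{\delta}{v},\qquad\text{where }\delta=c+v-1,$$
with $0\ln0=0$. Set $I=0$ for $c\ge1$. This is the binomial tail exponent for the event that the kept slots alone fill the server. With $J(x,\mu)=x\ln(x/\mu)-x+\mu\ge0$, we have
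$$I(c,v)=J(1,c)+J(\delta,v)\qquad(c<1).\tag{1}$$
The function $I$ is continuous. It is convex for $c\le1$, because $\delta\ln(\delta/v)$ is jointly convex. Writing $z=\delta/v$, for $c<1$ and $\delta>0$ we have
$$\partial_cI=1-\frac1c+\ln z<0,\qquad\partial_vI=1-z+\ln z<0.\tag{2}$$

Now let $\sigma=2$ and $1/2<\rho<1$. Imagine filling the servers one after another, until a fraction $y$ of them remains. A fraction $y^2$ of the users have both candidates among the remaining servers and can still wait. The other users that did not fit must already have decided on remaining servers. Per remaining server, this gives
$$c(y)=1-\rho y-\frac{1-\rho}{y},\qquad v(y)=2\rho y,\qquad\delta(y)=\rho y-\frac{1-\rho}{y}.$$
The overload $\delta(y)$ vanishes at $y_0=\sqrt{(1-\rho)/\rho}$. Since $c(1)=0$ and $c'(y)=-\delta(y)/y$, we have $0<c(y)\le c(y_0)<1$ on $[y_0,1)$. Define
$$\boxed{\;\Phi(\rho)=\min_{y_0\le y<1}I\big(c(y),v(y)\big).\;}$$
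The minimum exists because $I\to\infty$ as $y\to1$, and it is positive by (1). We will show that the required capacity is $(\ln n)/\Phi(\rho)$.

### B. Algorithm Sweep

The algorithm has two constant parameters, $\bar\rho\in(\rho,1)$ and $K$. The labels $1,\dots,K$ are spread as evenly as possible over the servers. Let $c_k,v_k,\delta_k$ be the values of the functions above at $y=k/K$, computed for load $\bar\rho$. Let $k_0=\lceil K\sqrt{(1-\bar\rho)/\bar\rho}\,\rceil$ and
$$q_k=\frac{K(c_{k-1}-c_k)}{2\bar\rho}\qquad(k_0<k\le K).$$
This is the average of $\delta(y)/v(y)$ over $[(k-1)/K,k/K]$, so $0\le q_k\le1/2$.

Each user has two candidates. It calls the one with the higher label $s$ and the other $s'$, breaking ties by list order.

1. For $k=K,K-1,\dots,k_0+1$, run *stage $k$*, which lasts two steps. Only users whose $s$ has label $k$ act in this stage. Such a user becomes a *mover* with probability $q_k$ if $s'$ has a smaller label, and never otherwise.
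   - In the first step, a mover decides on $s'$ if its bit rate from $s'$ is at least $1/(1+\delta_k)$, that is, if $d_{s'}\le(1+\delta_k)\kappa$.
   - In the second step, a non-mover decides on $s$ if it receives the full bit rate from $s$.
2. All users that are still undecided run MaxBitRate for two steps.

Movers relieve the servers of label $k$ by accepting servers that may still be overloaded. Because of their test, a server can receive too many movers only if it also has unusually few open slots. These two deviations are the two terms of (1).

### C. Analysis of Algorithm Sweep

**Theorem 4.** *Fix $1/2<\rho<1$ and $\gamma>1/\Phi(\rho)$, and let $\kappa/\ln n\to\gamma$. For suitable constants $\bar\rho$ and $K$, Sweep succeeds within $2K$ steps with probability $1-n^{-\Omega(1)}$.*

The proof is in Appendix C.

### D. A matching lower bound

An arbitrary rule need not follow the curve $(c(y),v(y))$, and it may treat different servers very differently. We first show that it must pass through a certain region of pairs $(c,v)$. We then show that no point of this region is safer than the worst point of the curve.

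For $0<y<1$, put
$$g(c,v)=c+\min\{v/\sigma,\ \rho y^{\sigma-1}\},\qquad b=1-\frac{1-\rho}{y}.$$

**Lemma 5.** *Fix $\sigma\ge2$, $1/\sigma<\rho<1$, $0<y<1$ and $\eta>0$, and let $\kappa\to\infty$. W.o.p., if the rule succeeds, there is a moment at which $\Omega(n)$ servers satisfy*
$$d_s(1)\le\sigma\kappa,\qquad R_s+V_s>\kappa,\qquad g(R_s/\kappa,V_s/\kappa)\ge b-\eta.$$

*Proof.* For $Z\subseteq Y\subseteq S$, let $N(Z,Y)$ count the slots at $Z$ whose user has all its slots in $Y$. It is a sum of $m$ independent variables in $[0,\sigma]$. By Hoeffding's inequality, it deviates from its mean by $\kappa^{2/3}n$ with probability $e^{-\Omega(\kappa^{1/3}n)}$. Hence w.o.p., uniformly over all $3^n$ pairs,
$$N(Z,Y)=\sigma\rho\kappa|Z|\,(|Y|/n)^{\sigma-1}+o(\kappa n).\tag{3}$$
Apply (3) with $Y=S$ to the sets $\{s:d_s(1)\le\kappa\}$ and $\{s:d_s(1)>\sigma\kappa\}$. Since $1<\sigma\rho<\sigma$, both sets have $o(n)$ servers and hold $o(\kappa n)$ slots.

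The number of overloaded servers thus starts at $n-o(n)$. It ends at zero if the rule succeeds, and each decision lowers it by less than $\sigma$. So at some moment the set $Y$ of overloaded servers has size $yn+O(1)$.

Count the users at this moment. At most $\kappa(n-|Y|)$ of them have a connection outside $Y$. Every other user has either decided on a server in $Y$, or has $\sigma$ open slots in $Y$. Let $Z=\{s\in Y:V_s>\sigma\rho\kappa y^{\sigma-1}\}$. By (3), users of the last kind have at most
$$\sum_{s\in Y\setminus Z}V_s+N(Z,Y)=\sum_{s\in Y}\min\{V_s,\ \sigma\rho\kappa y^{\sigma-1}\}+o(\kappa n)$$
slots. Adding the three kinds of users and dividing by $\kappa$ gives
$$\rho n\le(1-y)n+\sum_{s\in Y}g(R_s/\kappa,V_s/\kappa)+o(n).$$
So the average of $g$ over $Y$ is at least $b-o(1)$. Servers with $d_s(1)>\sigma\kappa$ contribute $o(n)$ to the sum, and $g\le\sigma$ at all other servers. The lemma follows. ∎

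**Lemma 6.** *Let $1/2<\rho<1$, and let the minimum defining $\Phi(\rho)$ be attained at $y_*$, with values $c_*,v_*,\delta_*$. Suppose $c,v\ge0$, $c+v\ge1$ and*
$$c+\tfrac12\min\{v,v_*\}\ge c_*+\tfrac12v_*.\tag{4}$$
*Then $I(c,v)\le\Phi(\rho)$, with strict inequality if (4) is strict.*

*Proof.* By (2), together with $c'=-\delta/y$ and $v'=v/y$,
$$\frac{d}{dy}I(c(y),v(y))=\frac{1-c}{y}\left(1+\ln\frac\delta v+\frac\delta c\right).$$
This is negative just above $y_0$, so $y_*$ is interior and the derivative vanishes there. With $w=\delta_*/c_*$, this means $v_*=\delta_*e^{1+w}$. Since $c_*+v_*-\delta_*=1$, we get
$$\frac1{\delta_*}=\frac1w+e^{1+w}-1,\qquad\Phi(\rho)=\ln\frac1{c_*}-\delta_*(1+w).\tag{5}$$
Now $e^{1+w}\ge e(1+w)\ge(5+w)/2$, so $1/\delta_*\ge(1+w)(2+w)/(2w)$. Therefore
$$\delta_*(1+w)\le\frac{2w}{2+w}\le\ln(1+w),$$
and (5) gives $\Phi(\rho)\ge-\ln(c_*+\delta_*)$.

Consider $P=(c_P,v_P)=(c_*+\delta_*,\ v_*-2\delta_*)$. Its coordinates are positive and sum to $1$, so $I(P)=-\ln c_P\le\Phi(\rho)$. By convexity, $I\le\Phi(\rho)$ on the segment from $P$ to $(c_*,v_*)$. On this segment, (4) holds with equality.

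If $v\ge v_P$, let $(\tilde c,\tilde v)$ be the point of the segment with $\tilde v=\min\{v,v_*\}$. Then $c\ge\tilde c$, strictly if (4) is strict, and (2) gives the claim. If $v<v_P$, then $c>c_P$, so $I(c,v)\le\max\{0,-\ln c\}<-\ln c_P\le\Phi(\rho)$. ∎

Lemmas 1, 5 and 6 yield our main lower bound.

**Theorem 7.** *Fix $\sigma\ge2$ and $1/\sigma<\rho<1$. There is $\gamma_\sigma>0$ with the following property. For every $0<\gamma<\gamma_\sigma$ there is $\varepsilon>0$ such that, if $\kappa\to\infty$ and $\kappa\le\gamma\ln n$, every trial rule with $K\le n^\varepsilon$ and $T\le\varepsilon\ln n$ fails w.o.p. If $\rho>1/2$, one can take*
$$\gamma_2=1/\Phi(\rho),\qquad\text{and}\qquad\gamma_\sigma>1/\Phi(\rho)\ \text{ for }\sigma\ge3.$$

The proof is in Appendix D.

With one choice, the threshold for $\kappa/\ln n$ is $1/J(1,\rho)$, by the classical maximum load estimate [5]. This also exceeds $1/\Phi(\rho)$. Indeed, $c(y)\le1-2\sqrt{\rho(1-\rho)}<\rho$, so (1) gives $\Phi(\rho)>J(1,\rho)$.

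### E. The case of $n\ln n$ users

Raising $\rho$ raises $c(y)$ and $v(y)$ and lowers $y_0$. So $\Phi$ is nonincreasing by (2), and $\gamma\,\Phi(1/\gamma)$ is increasing on $(1,2)$. Let $\gamma^*\approx1.143$ be the point where it crosses $1$. Theorems 4 and 7, with $\rho=1/\gamma$, give the following.

**Corollary 8.** *Let $m\sim n\ln n$ and $\kappa\sim\gamma\ln n$ with $1<\gamma<2$. If $\gamma>\gamma^*$, Sweep succeeds in a constant number of steps with probability $1-n^{-\Omega(1)}$. If $\gamma<\gamma^*$ and $\sigma\ge2$ is fixed, then for some $\varepsilon>0$, every trial rule with $K\le n^\varepsilon$ and $T\le\varepsilon\ln n$ fails w.o.p.*

For comparison, [1, Theorem 5] bounds the number of users per server under one choice by $(1+\sqrt3)\ln n$. The exact one-choice constant is $e$.

## IV. Numerical Evaluation

The values in this section are rounded evaluations of asymptotic formulas, not simulation results. Equations (5), with $c_*=\delta_*/w$ and the identity $4\rho(1-\rho)=(1-c_*)^2-\delta_*^2$, express both $\rho$ and $\Phi$ in terms of $w$. Corollary 8 corresponds to $w\approx0.572$, where $\rho=\Phi\approx0.875$.

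| Load $\rho$ | 0.6 | 0.75 | 0.9 | 0.99 |
|---|---|---|---|---|
| $w$ | 2.19 | 1.05 | 0.490 | 0.138 |
| Threshold for $\kappa/\ln n$, two choices | 0.26 | 0.55 | 1.40 | 7.4 |
| Threshold for $\kappa/\ln n$, one choice | 9.0 | 26.5 | 187 | $2.0\cdot10^4$ |

Values of $\rho_{\rm core}$ are tabulated in [6]. They show that, within our limits on steps and labels, the best attainable load is not monotone in server size. With two choices it is $0.858$ at $\kappa=3$ and $0.823$ at $\kappa=6$, and it tends to $1/2$ as the constant $\kappa$ grows. It approaches $1$ only when $\kappa$ is a large multiple of $\ln n$.

The simulations in [1] use $\kappa=2$ and $\rho=1/2$ with up to six choices. Since $\rho_{\rm core}(2,6)\approx0.511$ and $\rho_{\rm core}(2,7)\approx0.457$, a seventh choice would defeat every rule covered by Theorem 3.

## V. Related Work

The model and MaxBitRate are from [1]. The core threshold is due to Pittel, Spencer and Wormald [7] for graphs and to Molloy [8] for hypergraphs. Jiang, Mitzenmacher and Thaler [2] determined the number of rounds of parallel peeling. These results describe one algorithm, whereas Theorem 3 shows that its threshold binds arbitrary decision rules. Walzer [6] raises the peeling threshold by spatial coupling, which changes the distribution of the candidates. We keep them uniform.

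The closest lower bounds are those for parallel balls-into-bins by Adler et al. [9] and by Lenzen and Wattenhofer [10]. We share their idea that participants with identical views cannot coordinate. Their bounds concern at most about $\log\log n$ rounds, with bins that can send replies. With passive servers we obtain exact capacity thresholds, which persist for much longer.

In the heavily loaded case, sequential two-choice allocation achieves maximum load $m/n+O(\log\log n)$ [11]. Lenzen, Parter and Yogev [12] achieve $m/n+O(1)$ in parallel, using fresh choices and bins that accept or decline requests. Corollary 8 separates trial rules from both models by a constant factor. The ordered groups in Sweep are in the spirit of Vöcking's asymmetric scheme [13] and of the peeling wave in [6]. Planning below capacity to absorb fluctuations also appears in [12].

## VI. Conclusion

We determined the load that trial rules can carry in the bit rate model, at both constant and logarithmic capacity. At constant capacity, waiting for a winner is already optimal. At logarithmic capacity, it pays to let a controlled number of users settle on overloaded servers, and $\Phi$ measures the exact gain.

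Our lower bounds assume short labels and the stated limits on the trial length. We do not know whether full server addresses or longer trials change the thresholds. The bounds also do not cover users that pause, drop candidates one at a time or reverse decisions, nor the per-request cache feedback in the web model of [1].

## Appendix

### A. Proof of Lemma 2

Fix $\rho'\in(\rho_{\rm core},\rho)$ and let $m'=\lfloor\rho'\kappa n\rfloor$. It suffices to show that $m'$ given users are peelable with probability $e^{-\Omega(n)}$. Subsets of peelable sets are peelable, so for small $\beta$ the lemma then follows by a union bound over the $\binom m{\lfloor\beta n\rfloor}$ sets of omitted users.

By the definition of $\rho_{\rm core}$, there is $x>0$ such that $p=x/(\sigma\kappa\rho')$ and $q=\mathbb P(\mathrm{Poisson}(x)\ge\kappa)$ satisfy $p<q^{\sigma-1}$. Choose $a$ slightly above $p^{1/(\sigma-1)}$, so that
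$$p<a^{\sigma-1},\qquad a^\sigma<pq.$$

Throw $\sigma m'$ balls independently into the servers, and give them independent exponential lifetimes of mean $1$. Group them into users by repeating the following operation. Remove a ball from a nonempty server with the fewest remaining balls, breaking ties in a fixed order. Then remove the $\sigma-1$ remaining balls with the shortest lifetimes. These $\sigma$ balls form a user. The remaining lifetimes are always exchangeable, so the partition is uniform and the users have the correct distribution.

Stop after $j=\lfloor(1-a^\sigma)m'\rfloor$ operations. Let $L$ be the largest lifetime among the balls removed for their lifetime. By memorylessness, $L$ is a sum of independent exponentials with rates $\sigma(m'-i)-r$, for $0\le i<j$ and $1\le r<\sigma$. All rates are $\Theta(n)$, and $\mathbb EL\to(\sigma-1)\ln(1/a)<\ln(1/p)$. By a Chernoff bound, $L<\ln(1/p)$ except with probability $e^{-\Omega(n)}$.

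Call a ball *old* if its lifetime exceeds $\ln(1/p)$. Let $W$ count the old balls at servers that initially have more than $\kappa$ old balls. The number of old balls at a server is binomial with mean tending to $x$, so
$$\mathbb EW=(xq+o(1))n=(pq+o(1))\sigma m'.$$
Changing one ball changes $W$ by $O(1)$. By McDiarmid's inequality, $W>\sigma(m'-j)$ except with probability $e^{-\Omega(n)}$.

If the users are peelable, the first ball of every operation comes from a server with at most $\kappa$ remaining balls. If also $L<\ln(1/p)$, no ball counted by $W$ is removed in the first $j$ operations. Then $W\le\sigma(m'-j)$. So peelability implies one of the two exceptional events. ∎

### B. Proof of Theorem 3

Take $\beta$ from Lemma 2 and let $\xi=\beta/(2\kappa)$. Choose a constant $D>\kappa$ with $\sigma m/D\le\xi n/4$, so that at most $\xi n/4$ servers have $d_s(1)>D$. For small $\varepsilon$ we have $\Lambda\le K(T+1)^{D+1}\le n^{1/4}$. We apply Lemma 1 at the moments $(t,m)$, where $R_s+V_s=d_s(t+1)$. We may assume that fewer than $\beta n/2$ users are unserved.

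**(1) Many decisions are made on overloaded servers.** The users that decide on a server while it is not overloaded form a peelable set. To see this, take any nonempty subset and a member that decides earliest, say on $s$ in step $t$. All slots of the subset are connected in that step, so $s$ holds between $1$ and $\kappa$ of them.

By Lemma 2, at least $\beta n/2$ served users therefore decided on overloaded servers. Call a server *lucky* if, for some $t$, we have $d_s(t)>\kappa\ge d_s(t+1)$ and $R_s\ge1$ at moment $(t,m)$. Each of these users is at a lucky server, and no server has more than $\kappa$ served users. So there are at least $\xi n$ lucky servers.

**(2) Many servers pass through a hot history.** For a relevant history with a nonempty class, let $\pi$ be the probability that $p$ assigns to the state "kept". Call the history *hot* if $\pi\ge\mu:=\xi/(4D)$, and *cold* otherwise.

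Among $d$ independent samples, the probability that the first is kept and $R+V\le\kappa$ equals $\pi$ times the probability that at most $\kappa-1$ of the others are kept or open. This is at most $\pi\,\mathbb P(R+V\le\kappa)$. Summing over the $d\le D$ samples shows that, for a cold history,
$$f(R,V)=\big(\mathbf 1[R\ge1]-\xi/4\big)\,\mathbf 1[R+V\le\kappa]$$
has $\mathbb Ef\le0$.

Sum Lemma 1(a) over the cold histories. Each server stops being overloaded at most once. So at most $\xi n/4+\Lambda n^{2/3}$ lucky servers have a cold history in their last overloaded step. Hence at least $\xi n/3$ servers have a hot history at some step.

**(3) Hot histories cause failures.** Consider the hot histories that have no hot proper prefix. Their classes are disjoint and contain at least $\xi n/3$ servers in total. For each of them, $d\ge\kappa+1$ gives $\mathbb P(R>\kappa)\ge\mu^{\kappa+1}$. By Lemma 1(a) with $f=\mathbf 1[R>\kappa]$, at least
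$$\mu^{\kappa+1}\xi n/3-\Lambda n^{2/3}=\Omega(n)$$
servers receive more than $\kappa$ decided users. None of those users is served. Decreasing $\varepsilon$ if necessary completes the proof. ∎

### C. Proof of Theorem 4

Here we work in the original model, with distinct candidates. Let $\theta=\rho/\bar\rho<1$.

**(1) The planned execution.** In the *planned* execution of the stages, users toss the same coins but skip the bit rate tests and always decide. A user's planned behavior depends only on its own candidates and coin. So each planned count at a server is a sum of independent indicators, one per user.

In expectation, a server has $(2\rho/K+o(1))\kappa$ users whose other candidate has any given label. Consider a server of label at most $k$, once all stages above $k$ are complete, where $k_0\le k\le K$. Its planned numbers of kept and open slots satisfy
$$\frac{\mathbb E\hat R_s}{\kappa}\to\frac{2\rho}K\sum_{j>k}q_j=\theta c_k,\qquad\frac{\mathbb E\hat V_s}{\kappa}\to\frac{2\rho k}{K}=\theta v_k.\tag{6}$$
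In units of $\kappa$, its mean planned occupancy thus tends to $\theta(1+\delta_k)$. For a server of label $k$ in the second step of stage $k$, the corresponding limit is
$$\theta\big(c_k+v_k-(k-1)(c_{k-1}-c_k)\big)=\theta(1+\bar\rho/K),$$
where we used $kc_k=k-\bar\rho k^2/K-K(1-\bar\rho)$.

**(2) Choosing the constants.** For $\eta>0$, let
$$\Phi'=\min_{k_0<k\le K}\big[J(1-\eta,\theta c_{k-1})+J(\delta_k+\eta,\theta v_{k-1})\big].$$
If $\bar\rho\to\rho$, $K\to\infty$ and $\eta\to0$ in any manner, then $\liminf\Phi'\ge\Phi(\rho)$. Indeed, along any subsequence with $k/K\to y$, the bracket tends to $I(c(y),v(y))$ by (1), or to infinity if $y=1$.

So for all parameters close enough to these limits, $\gamma\Phi'>1$. For such parameters we also have $1-\eta>\theta c_{k-1}$ and $\delta_k+\eta<\theta v_{k-1}$, since $c(y)\le c(y_0)<1$ and $\delta(y)<v(y)/2$. Within this range, fix $\bar\rho$, then a large $K$, and then a small $\eta$, so that
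$$\theta(1+\bar\rho/K)+4\eta\le1,\qquad\theta(1+\delta_{k_0})+4\eta\le1.$$
This is possible because $\delta_{k_0}=O(1/K)$.

The occupancy threshold of every test now exceeds the tested server's mean planned occupancy by at least $(4\eta-o(1))\kappa$. After the last stage, every mean planned occupancy is at most $(1-4\eta+o(1))\kappa$.

**(3) Two likely events.** The first event is that, for every stage $k$ and every server $s$ of label less than $k$, at the end of stage $k$,
$$\hat R_s+\hat V_s\le(1+\delta_k)\kappa\quad\Longrightarrow\quad\hat R_s<(1-\eta)\kappa.\tag{7}$$
A violation requires both $\hat R_s\ge(1-\eta)\kappa$ and $\hat V_s\le(\delta_k+\eta)\kappa$. Each user contributes to at most one of the two counts. Hence, for $\lambda\ge1\ge\zeta>0$,
$$\mathbb E\big[\lambda^{\hat R_s}\zeta^{\hat V_s}\big]\le\exp\big((\lambda-1)\mathbb E\hat R_s+(\zeta-1)\mathbb E\hat V_s\big).$$
Take $\lambda=(1-\eta)/(\theta c_{k-1})$ and $\zeta=(\delta_k+\eta)/(\theta v_{k-1})$. By (6) and Markov's inequality, a violation has probability at most $e^{-(\Phi'-o(1))\kappa}$. Since $\gamma\Phi'>1$, (7) holds for all $s$ and $k$ with probability $1-n^{-\Omega(1)}$.

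Call a server *typical* if its planned occupancy never exceeds its mean by more than $2\eta\kappa$. The second event is that
$$\text{every server has at most }\eta\kappa\text{ users whose other candidate is atypical.}\tag{8}$$
By Chernoff's and Markov's inequalities, there is a constant $a>0$ such that the following hold with probability $1-n^{-\Omega(1)}$:

- At most $n^{1-a}$ servers ever have a planned occupancy more than $\eta\kappa$ above its mean.
- Every server has at most $\ln^2n$ users.
- No two servers share three users. The expected number of such pairs is $O(\log^3n/n)$.

Fix $s$. Condition on the set $U_s$ of its users and on the candidates and coins of all other users. Call another server *suspect* if the users outside $U_s$ alone ever put its planned occupancy more than $\eta\kappa$ above its unconditional mean. Under the three properties, there are at most $n^{1-a}$ suspects, and every atypical server other than $s$ is suspect.

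The conditioning fixes the suspects, while the other candidates of the users in $U_s$ remain independent and uniform on $S\setminus\{s\}$. When $|U_s|\le\ln^2n$ and there are at most $n^{1-a}$ suspects, the probability that more than $\eta\kappa$ of these candidates are suspect is at most $(2n^{-a}\ln^2n)^{\eta\kappa}=n^{-\omega(1)}$. A union bound over $s$ gives (8) with probability $1-n^{-\Omega(1)}$.

**(4) The actual execution.** Assume (7) and (8). During the stages, each user either follows its plan or remains undecided. So actual occupancies are at least the planned ones, and actual numbers of kept slots are at most the planned ones.

We claim that every test of a typical server passes. Suppose this holds before some step. An unplanned connection at a server $s$ then belongs to a user whose test of its other candidate failed, so that candidate is atypical. By (8), there are at most $\eta\kappa$ such connections. If $s$ is typical, its actual occupancy is thus at most $3\eta\kappa$ above its planned mean, and any test of $s$ in this step passes. The same bound shows that no typical server is overloaded after the last stage.

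Now let $s$ be overloaded after the last stage. It has been overloaded throughout, so only movers have decided on it. If there are any, suppose the last did so in stage $k$. That mover's test passed, so the hypothesis of (7) holds. In either case, fewer than $(1-\eta)\kappa$ users have decided on $s$.

In the first step of MaxBitRate, nobody decides on $s$, and every undecided user with a typical candidate decides. By (8), at most $\eta\kappa$ open slots remain at $s$, so its occupancy falls to at most $\kappa$. Thus no server is overloaded in the second step, and all remaining users decide. The number of steps is $2(K-k_0)+2\le2K$. ∎

### D. Proof of Theorem 7

**(1) The constant.** Choose $y$ with $b>\rho y^{\sigma-1}$, or equivalently $\rho(1-y^\sigma)>1-y$. Any $y$ close to $1$ works, since $\sigma\rho>1$. If $\rho>1/2$, take $y=y_*$, for which $b=c_*+v_*/2>\rho y_*$. Let
$$\Psi=\max\{I(c,v):\ c,v\ge0,\ 1\le c+v\le\sigma,\ g(c,v)\ge b\}.$$
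This set is compact, and on it $c\ge b-\rho y^{\sigma-1}>0$. It contains $(b,1-b)$, so $0<\Psi<\infty$.

If $\rho>1/2$, then $g(c,v)\le c+\frac12\min\{v,v_*\}$, and Lemma 6 gives $\Psi\le\Phi(\rho)$. If also $\sigma\ge3$, this bound on $g$ is strict whenever $v>0$, while $v=0$ forces $I=0$. Lemma 6 then gives $\Psi<\Phi(\rho)$. So it suffices to prove failure whenever $\gamma\Psi<1$.

Choose $0<\tau<1/4$ with $\gamma(\Psi+\tau)+2\tau<1$. By compactness, there is $\eta>0$ such that $I\le\Psi+\tau$ when the constraint $g\ge b$ is relaxed to $g\ge b-2\eta$. Take $D=\sigma\kappa$. For small $\varepsilon$ and large $n$,
$$\Lambda\le n^\varepsilon\left(\frac{e(\sigma\gamma+2\varepsilon)}{\varepsilon}\right)^{\varepsilon\ln n}\le n^\tau.$$

**(2) Finding a large class at risk.** Suppose the rule succeeds, and consider the moment and the $\Omega(n)$ servers given by Lemma 5. All these servers have relevant histories.

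Apply Lemma 1(a) with $f=\mathbf 1[\,|R-\mathbb ER|>\kappa^{2/3}]$. Chebyshev's inequality gives $\mathbb Ef\le\sigma\kappa^{-1/3}$. So only $o(n)$ of the servers have $R_s$ further than $\kappa^{2/3}$ from the mean of their class. Also, only $o(n)$ of them lie in classes smaller than $n/(\Lambda\ln n)$.

Pick a server $s$ of neither kind, and let its history $h$ end in occupancy $d$. Put
$$k=\kappa+1,\qquad c=\frac{\mathbb ER}{k},\qquad v=\frac{d-\mathbb ER}{k}.$$
Then $1\le c+v\le\sigma$. We have $V_s\le d-R_s$, and $g$ is nondecreasing and Lipschitz. So $g(c,v)\ge b-2\eta$ for large $n$, and hence $I(c,v)\le\Psi+\tau$.

**(3) Some server in the class overflows.** The variable $R$ is binomial with $d\ge k$ trials and mean $ck$. If $c<1$, the entropy lower bound for binomial coefficients [3, Section 11.1] gives
$$\mathbb P(R=k)\ge\frac1{d+1}\exp\left(-k\ln\frac1c-(d-k)\ln\frac{d-k}{d-ck}\right)=\frac{e^{-kI(c,v)}}{d+1}.$$
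If $c\ge1$, then $\mathbb P(R\ge k)\ge1/2$, because a binomial median is at least the integer part of the mean. In both cases,
$$|C_h|\,\mathbb P(R>\kappa)\ge n^{1-\tau-\gamma(\Psi+\tau)-o(1)}\ge\ln^2n.$$
By Lemma 1(b), more than $\kappa$ users have decided on some server of $C_h$, which contradicts success. So the rule fails whenever the events of Lemmas 1 and 5 hold, and they hold w.o.p. ∎
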